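\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Val}{\#\mathsf{Val}}
\newcommand{\Comp}{\#\mathsf{Comp}}
\newcommand{\CVal}{\#\mathsf{Val}_{\mathit{Cd}}}
\newcommand{\CComp}{\#\mathsf{Comp}_{\mathit{Cd}}}
\newcommand{\LHom}{\mathsf{LHom}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\fp}{\mathrm{FP}}
\newcommand{\shp}{\#\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
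\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{Counting over Incomplete Databases with Non-Uniform Domains:\\
Dichotomies for All Generic Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arenas, Barcel\'o and Monet measure the support of a Boolean query~$q$ on an
incomplete database by the number of valuations, or of distinct completions,
that satisfy~$q$. They classified the complexity of both numbers for
self-join--free conjunctive queries. We classify it for \emph{every generic
query}, whatever the language in which it is written. We work in their default
setting, where each null has its own finite domain, and we assume that
$k$-Clique has no randomized fixed-parameter algorithm. (It suffices to assume
instead that NP is not in BPP infinitely often.) Over Codd tables, valuations
can be counted in polynomial time exactly when~$q$ can be decided by a constant
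number of lookups, each fetching one fact that satisfies some equalities and
inequalities. In particular, all such queries are first-order definable.
Completions of Codd tables can be counted in polynomial time exactly when the
models of~$q$ have bounded size. Over naive tables, each criterion has to be
combined with one condition from the theory of constraint satisfaction.
We also classify the expected values of all generic rational-valued
aggregates. Finally, under the same assumption, we show that no dichotomy
between polynomial time and \#P-hardness holds at this level of generality.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Context.}
An incomplete database stands for the set of ordinary databases obtained by
replacing its nulls with constants~\cite{IL84}. A query may hold in some of
these completions and fail in others, and one would like to know how well it is
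supported. Libkin~\cite{Libkin18} studied this question asymptotically for
\emph{generic} queries, those that are invariant under renaming the constants
they do not mention. Genericity is the classical requirement for a mapping to
count as a database query~\cite{CH80,AHV95}. It covers relational algebra,
Datalog, fixpoint logics, second-order logic, and their extensions with counting.

Arenas, Barcel\'o and Monet~\cite{ABM21} made the question computational. They
give each null a finite domain and ask for the number~$\Val(q)$ of valuations,
and the number~$\Comp(q)$ of distinct completions, that satisfy~$q$. For
self-join--free conjunctive queries they prove dichotomies between polynomial
time and \#P-hardness, in which very few queries are tractable. They ask what
happens with self-joins, and they also consider the upper bounds that hold for
much richer languages.

This leaves a basic question open. Is tractability rare because conjunctive
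queries are the wrong place to look for it? Negation, recursion and counting
produce many more queries, and counting problems are known for unexpected
algorithms based on cancellation. One could hope for a useful family of queries
whose support can be computed by a method of that kind.

\paragraph{Problems studied.}
We answer this question for all generic queries at once. We consider the data
complexity of $\Val(q)$ and $\Comp(q)$ over naive tables, and of their
restrictions $\CVal(q)$ and $\CComp(q)$ to Codd tables, where no null is
repeated. Each null has its own domain, which is the default, or
\emph{non-uniform}, setting of~\cite{ABM21}. We assume nothing about~$q$ except
genericity; it need not even be computable.

We call a problem \emph{intractable} if a polynomial-time algorithm for it
would have both of the following consequences: $k$-Clique has a randomized
fixed-parameter algorithm, and Clique can be solved in randomized polynomial
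time for infinitely many input sizes. To read our dichotomies as exact
characterizations of polynomial time, it suffices to assume that one of these
two consequences is false.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|m{0.36\textwidth}|m{0.40\textwidth}|}
\hline
 & \textbf{Counting valuations} & \textbf{Counting completions}\\
\hline\hline
\textbf{Codd} & $q$ is a lookup query (Theorem~\ref{thm:val-codd})
 & $q$ has bounded models (Theorem~\ref{thm:comp-codd})\\
\hline
\textbf{Naive} & $q$ is a lookup query and its templates are balanced
 (Theorem~\ref{thm:val-naive})
 & $q$ has bounded models, each with a polynomial-time list homomorphism problem
 (Theorem~\ref{thm:comp-naive})\\
\hline
\end{tabular}
\caption{The dichotomies for an arbitrary generic Boolean query~$q$ in the
non-uniform setting. A problem is in~$\fp$ when its condition holds, and is
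intractable in the sense of Definition~\ref{def:intractable} when it does not.}
\label{tab:main}
\end{table}

\paragraph{Our dichotomies.}
The results are in Table~\ref{tab:main}. Their central notion is that of a
\emph{lookup}, a request of the form
\[
\texttt{SELECT * FROM R WHERE }\langle\text{condition}\rangle\texttt{ LIMIT 1},
\]
where the condition tests equalities and inequalities among attributes,
constants of the query, and constants returned by earlier lookups.
A \emph{lookup query} is one that can be decided with a number of lookups that
does not depend on the database, whichever matching facts are returned.
Examples are ``this column has at least five distinct values'', ``$S$ has one
element and it belongs to~$R$'', and ``the graph~$R$ has a vertex cover of size
ten''. The table has the following consequences, under the assumption above.

\medskip\noindent
\underline{Tractable queries inspect a constant number of facts:}
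If valuations can be counted efficiently for~$q$, then $q$ is a lookup query,
and so is definable by an $\exists^*\forall^*$ sentence. Recursion, unbounded
counting and second-order quantification contribute no further tractable query.

\smallskip\noindent
\underline{One algorithm suffices for Codd tables:}
Every query has a unique expansion as a linear combination of tests
``$D\subseteq H$''. We call the sets~$H$ that occur its \emph{templates}.
Valuations can be counted one template at a time, and we show that the problem
is tractable only when there are polynomially many templates. For naive tables,
each template must in addition be an easy case of counting constraint
satisfaction, which is what \emph{balanced} means.

\smallskip\noindent
\underline{Counting completions is tractable only by listing them:}
If~$q$ has infinitely many non-isomorphic models, then counting completions is
intractable, however sparse or irregular these models are.

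\smallskip\noindent
\underline{Completions can be easier than valuations:}
In~\cite{ABM21}, every query that is tractable for completions is tractable for
valuations. This remains true for all generic queries over Codd tables, but it
fails over naive tables (Example~\ref{ex:reverse}).

\paragraph{Proof ideas.}
Since~$q$ is arbitrary, there is no syntax in which to look for a hard pattern.
We look in its templates instead. If every template is symmetric in all but a
bounded number of constants, then a polynomial-degree argument shows that one
round of lookups lowers this number, and so~$q$ is a lookup query. Otherwise,
the templates contain a configuration that can select any $k$ out of $N$
indices. We know nothing about the coefficients of these templates, and they
may cancel. We overcome this by showing that a counting oracle lets us test, with
randomization, whether there \emph{exists} a template with prescribed local
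statistics. This suffices to detect cliques. For completions, we use
nonnegativity to recover the numbers of small hitting sets of a set family.

\paragraph{Beyond \#P-hardness, and extensions.}
Our lower bounds cannot be replaced by \#P-hardness: under the same assumption,
there is a polynomial-time query for which all four problems are neither
in~$\fp$ nor \#P-hard. The classification of valuations also extends to generic
queries with rational values, where it determines the aggregates whose
expectation can be computed efficiently. We do not classify the uniform
setting, where all nulls share one domain, or queries that use an order on the
constants.

\paragraph{Organization of the article.}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:templates}
relates templates to lookups. The dichotomies for valuations and for completions
are proved in Sections~\ref{sec:val} and~\ref{sec:comp}.
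Section~\ref{sec:landscape} contains the intermediate query, and
Section~\ref{sec:ext} treats aggregates and free variables. Related work and
open problems follow in Sections~\ref{sec:related} and~\ref{sec:final}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Databases and queries.}
We fix a finite schema~$\sigma$ with arities between $1$ and~$r$, and a countably
infinite set of constants. A \emph{database}~$D$ is a finite set of facts, and
$\adom(D)$ is the set of its constants. We write $\F(A)$ for the set of all facts
over a set~$A$ of constants, and $H|_A$ for $H\cap \F(A)$. The bracket
$[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise. A permutation
\emph{fixes} a set of constants if it fixes each of its elements.

Let $P$ be a finite set of constants. A function~$q$ on databases is
\emph{$P$-generic} if $q(\pi D)=q(D)$ for every permutation~$\pi$ of the constants
that fixes~$P$. A \emph{numerical query} is a function from databases
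to~$\mathbb{Q}$ that is $C$-generic for some finite~$C$. The letter~$C$ always
denotes such a set. A \emph{Boolean query} has values in $\{0,1\}$, and its
\emph{models} are the databases with $q(D)=1$. It has \emph{bounded models} if
there is a bound on their number of facts.

Two facts have the same \emph{$P$-type} if a permutation that fixes~$P$ maps one
to the other. Thus a $P$-type specifies a relation symbol, the positions that
hold each constant of~$P$, and the equalities among the other positions.
The number of $P$-types is bounded in terms of~$|P|$. If $P\subseteq A$ and
$|A\setminus P|\ge r$, then they all occur in~$\F(A)$.

\paragraph{Incomplete databases and their counting problems.}
We follow~\cite{ABM21}. A \emph{(naive) table}~$T$ is a finite set of facts over
constants and nulls, with an explicitly listed nonempty finite set $\dom(\bot)$
of constants for each null~$\bot$. It is a \emph{Codd table} if no null occurs
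twice. It is \emph{over~$A$} if $A$ contains its constants and all its domains.
A \emph{valuation}~$\nu$ picks $\nu(\bot)\in\dom(\bot)$ for every null, and the
resulting set of facts $\nu(T)$ is a \emph{completion}. We put
\[
\Val(q)(T)=\sum_\nu q(\nu(T)),\qquad
\Comp(q)(T)=\bigl|\{\nu(T): q(\nu(T))=1\}\bigr|,
\]
the latter for Boolean~$q$ only. The query is fixed and the input is~$T$.
The problems $\CVal(q)$ and $\CComp(q)$ are the restrictions to Codd tables.
If one of these problems is in~$\fp$, the class of polynomial-time functions,
then $q$ is computable, as one sees on tables without nulls.

A \emph{box} is a set of facts $\{R(a_1,\dots,a_s): a_i\in L_i\}$ with the $L_i$
finite and nonempty. The possible values of a fact of a Codd table form a box.
Conversely, using fresh nulls, we can turn any list of boxes, with repetitions
allowed, into a Codd table. We write $\hom(T,H)$ for the number of valuations
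with $\nu(T)\subseteq H$. For the Codd table with boxes $B_1,\dots,B_m$,
\begin{equation}\label{eq:boxes}
\hom(T,H)=\prod_{j=1}^m |H\cap B_j|.
\end{equation}

\paragraph{Lookup queries.}
It is convenient to make all available lookups at once, in rounds.

\begin{definition}\label{def:lookup}
Let $P_0=P$. For $j=1,\dots,\ell$, let $G_j\subseteq D$ consist of one fact of each
$P_{j-1}$-type that occurs in~$D$, and let $P_j=P_{j-1}\cup\adom(G_j)$.
Then $G_1\cup\dots\cup G_\ell$ is an \emph{$\ell$-round sample} of~$D$ from~$P$.
A Boolean query~$q$ is a \emph{lookup query} if there is an~$\ell$ such that
$q(D)=q(G)$ for every database~$D$ and every $\ell$-round sample~$G$ of~$D$
from~$C$.
\end{definition}

This agrees with the description in the introduction. A sample is obtained with
a bounded number of lookups. Conversely, suppose that $\ell$ adaptive lookups
decide~$q$, and let $G$ be an $\ell$-round sample of~$D$. If the $j$th lookup has
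a match in~$D$, we can answer it with a fact of~$G_j$. The resulting answers are
valid for both $D$ and~$G$, so $q(D)=q(G)$.

Samples have bounded size. Hence, up to permutations that fix~$C$, there are
finitely many samples and finitely many sequences of answers. So $q(G)$ can be
read from a finite table, and~$q$ is a finite disjunction of $\exists^*\forall^*$
sentences, each saying that a certain sequence of answers is possible.

\paragraph{Intractability.}
Our \emph{complexity assumption} is that at least one of the following holds.
Randomized algorithms may err with probability~$1/3$.
\begin{itemize}
\item[(H1)] No randomized algorithm decides whether an $n$-vertex graph has a
$k$-clique in time $f(k)\,n^{O(1)}$ with $f$ computable.
\item[(H2)] No randomized polynomial-time algorithm solves Clique on all
$n$-vertex graphs for infinitely many~$n$.
\end{itemize}
The first is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, and the second
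is the infinitely-often form of $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{definition}\label{def:intractable}
A problem is \emph{intractable} if its membership in~$\fp$ would refute both
(H1) and (H2).
\end{definition}

Problems that are NP-hard or \#P-hard under Turing reductions are intractable.
Our other lower bounds use the next lemma.

\begin{lemma}\label{lem:clique}
Let $b$ be a computable function with $b(k)\le k^c$ for a constant~$c$ and
infinitely many~$k$. Suppose that a randomized polynomial-time algorithm takes a
graph~$\cG$ and unary numbers $k\ge2$ and~$m$, and decides whether $\cG$ has a
$k$-clique whenever $m\ge b(k)$. Then (H1) and (H2) both fail.
\end{lemma}
\begin{proof}
Taking $m=b(k)$ refutes (H1). Given an $n$-vertex graph and $k\le n$, add $n-k$
vertices adjacent to all other vertices, and ask for an $n$-clique with $m=n^c$.
The answer is reliable whenever $b(n)\le n^c$, which refutes (H2).
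\end{proof}

\section{Templates and lookups}\label{sec:templates}

This section introduces the objects that take the place of the syntactic
patterns of~\cite{ABM21}.

\subsection{The templates of a query}

Let $q$ be a numerical query and $A$ a finite set of constants. By M\"obius
inversion, there are unique numbers $c_A(H)$, for $H\subseteq\F(A)$, with
\begin{equation}\label{eq:expansion}
q(D)=\sum_{H\subseteq \F(A)} c_A(H)\,[D\subseteq H]
\qquad\text{for all } D\subseteq\F(A).
\end{equation}
A \emph{template} of~$q$ over~$A$ is a set~$H$ with $c_A(H)\ne0$. When $q$ is
$P$-generic we only consider sets $A\supseteq P$. Summing over valuations, we get
for every table~$T$ over~$A$
\begin{equation}\label{eq:val}
\Val(q)(T)=\sum_H c_A(H)\hom(T,H).
\end{equation}
Uniqueness has two further consequences. First, a permutation of~$A$ that
fixes~$P$ maps templates to templates with the same coefficient. Second, for
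$A'\subseteq A$,
\begin{equation}\label{eq:restrict}
c_{A'}(H')=\sum_{H:\ H|_{A'}=H'}c_A(H).
\end{equation}
In particular, every template over~$A'$ is the restriction of a template over~$A$.

A set $X\subseteq A$ \emph{supports} $H\subseteq\F(A)$ if $\pi H=H$ for every
permutation~$\pi$ of~$A$ that fixes~$X$. Equivalently, whether a fact of $\F(A)$
lies in~$H$ depends only on its $X$-type. In that case $X\cap A'$ supports
$H|_{A'}$. We use the same word for subsets of~$A^s$.

\begin{definition}
The \emph{width of~$H$ over~$P$} is the least size of a set
$Y\subseteq A\setminus P$ such that $P\cup Y$ supports~$H$. Such a set of least
size is a \emph{witness}. The \emph{width over~$P$} of a $P$-generic query is the
supremum of the widths of its templates, over all finite $A\supseteq P$. When $P$
is not mentioned, it is~$C$.
\end{definition}

\begin{example}
Let $R$ and $S$ be unary. Over the schema $\{R\}$, the query ``$R$ has at most one
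element'' equals
$\sum_{a\in A}[D\subseteq\{R(a)\}]-(|A|-1)[D\subseteq\emptyset]$, and has width~$1$.
Over $\{R,S\}$, consider $\neg\exists x\,(R(x)\wedge S(x))$. Its templates are the
sets $\{R(a):a\in X\}\cup\{S(a):a\in Y\}$ with $X,Y$ disjoint, with coefficients
$(-1)^{|A\setminus(X\cup Y)|}$. Its width is unbounded.\qed
\end{example}

Templates of maximum width cannot cancel in~\eqref{eq:restrict}, for the
following reason.

\begin{lemma}\label{lem:rigid}
Let $H\subseteq\F(A)$ have width~$d$ over~$P$, with witness~$Y$. Let
$P\cup Y\subseteq A'\subseteq A$ and $|A'\setminus P|\ge 2d+r$. Then $H|_{A'}$ has
width~$d$ over~$P$, and $H$ is the only subset of $\F(A)$ of width at most~$d$
over~$P$ with this restriction.
\end{lemma}
\begin{proof}
Suppose that $P\cup Y'$ supports $H|_{A'}$, where $Y'\subseteq A'\setminus P$ and
$|Y'|\le d$. We show that $Y'=Y$. Put $X=P\cup(Y\cap Y')$ and choose
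$z\in A'\setminus(P\cup Y\cup Y')$. Every other element of $A'\setminus X$ is
outside $P\cup Y$ or outside $P\cup Y'$, so its transposition with~$z$ preserves
$H|_{A'}$. These transpositions generate all permutations of $A'\setminus X$, so
$X$ supports $H|_{A'}$. Every fact of $\F(A)$ has the same $(P\cup Y)$-type as a
fact of $\F(A')$, so $X$ also supports~$H$. As $Y$ is a witness, $Y'=Y$.

This proves the first claim. Now let $H_1$ have the same restriction as~$H$ and a
witness $Y_1$ with $|Y_1|\le d$. Taking $Y'=Y_1\cap A'$ gives $Y_1=Y$. Then $H$
and $H_1$ are both supported by $P\cup Y$, and they agree on $\F(A')$, where all
$(P\cup Y)$-types occur. Hence $H_1=H$.
\end{proof}

Let $w(n)$ be the maximum width of a template of~$q$ over a set~$A$ with
$|A\setminus C|=n$, or $0$ if there is none. By genericity, it depends only on~$n$.

\begin{corollary}\label{cor:growth}
The function~$w$ is nondecreasing, and $w(n')=w(n)$ whenever
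$2w(n)+r\le n'\le n$. If $w$ is unbounded, then $w(n)\ge(n-r)/2$ for infinitely
many~$n$.
\end{corollary}
\begin{proof}
Every template extends to one over any larger set, and restriction does not
increase width. For the second claim, restrict a template of width $w(n)$ as in
Lemma~\ref{lem:rigid}. It is the only term of~\eqref{eq:restrict}, so its
restriction is a template of the same width. Finally, $w(n)>w(n-1)$ therefore
implies $n\le 2w(n)+r$.
\end{proof}

\subsection{Bounded width and lookups}

We now show that, for a Boolean query, a round of lookups lowers the width.

\begin{lemma}\label{lem:round}
Let $q$ be a $P$-generic Boolean query of width at most $d\ge1$ over~$P$. Let $G$
be a database, $Z$ the set of all facts whose $P$-type does not occur in~$G$, and
$P'=P\cup\adom(G)$. Then the $P'$-generic query
$q'(D)=q\bigl((D\setminus Z)\cup G\bigr)$ has width at most $d-1$ over~$P'$.
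\end{lemma}
\begin{proof}
Let $p(D)=q(D\setminus Z)$, a $P$-generic Boolean query. Since
$[D\setminus Z\subseteq H]=[D\subseteq H\cup Z]$, every template of~$p$ over~$A$
contains $Z|_A$ and has width at most~$d$ over~$P$. Since $q'(D)=p(D\cup G)$, the
templates of~$q'$ over $A\supseteq P'$ are the templates of~$p$ that contain~$G$.

Suppose that such a template~$H$ has width~$d$ over~$P'$. By~\eqref{eq:restrict},
we may take $A$ as large as we wish. Then $H$ has width~$d$ over~$P$, with a
witness~$Y$ disjoint from~$P'$. Choose images $G_0,\dots,G_d$ of~$G$ under
permutations of~$A$ that fix $P\cup Y$, no two sharing a constant outside~$P$.
Their union~$G^*$ is contained in~$H$. Put
$A'=A\setminus(\adom(G^*)\setminus P)$, and consider
\[
p^*(D)=p(G^*\cup D)=\sum_{H_1\supseteq G^*}c_A(H_1)\,[D\subseteq H_1|_{A'}]
\qquad\text{for }D\subseteq\F(A'),
\]
where the coefficients are those of~$p$. By Lemma~\ref{lem:rigid}, no other
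template has the same restriction as~$H$, and $H|_{A'}$ has width $d\ge1$, so it
differs from $\F(A')$. By uniqueness of the expansion, $p^*$ is not constant.

We now prove that $p^*$ is constant, which is a contradiction. Fix
$D\subseteq\F(A')$. Choose images $D_1,\dots,D_{2d}$ of~$D$ under permutations that
fix $P\cup\adom(G^*)$, no two sharing a constant outside~$P$. Let $A''$ be a finite
set containing $A$ and all their constants. Consider a template
$H''\supseteq G^*$ of~$p$ over~$A''$, with witness~$Y''$. As $|Y''|\le d$, some
$G_i$ avoids~$Y''$. A fact of $\F(A'')$ that avoids~$Y''$ either lies in~$Z$, or
has the same $P$-type, and hence the same $(P\cup Y'')$-type, as a fact of~$G_i$.
In both cases it lies in~$H''$. So at most~$d$ of the $D_j$ are not contained
in~$H''$. For $x\in\{0,1\}^{2d}$ we thus have a polynomial of degree at most~$d$,
\[
p\Bigl(G^*\cup\bigcup_{j:\,x_j=1}D_j\Bigr)
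=\sum_{H''\supseteq G^*}c_{A''}(H'')\prod_{j:\,D_j\not\subseteq H''}(1-x_j).
\]
It is symmetric by genericity, so on $\{0,1\}^{2d}$ it equals
$u(x_1+\dots+x_{2d})$ for a univariate polynomial~$u$ of degree at most~$d$.
As $p$ is Boolean, $u(u-1)$ vanishes at the $2d+1$ points $0,\dots,2d$. Hence $u$
is constant, and $p^*(D)=u(1)=u(0)=p^*(\emptyset)$.
\end{proof}

\begin{proposition}\label{prp:width-lookup}
Every Boolean query of bounded width is a lookup query.
\end{proposition}
\begin{proof}
We show by induction on~$d$ that if $q$ is $P$-generic of width at most~$d$
over~$P$, then $q(D)=q(G)$ for every $(d+1)$-round sample
$G=G_1\cup\dots\cup G_{d+1}$ of~$D$ from~$P$. If $d=0$, take~$A$ containing
$P\cup\adom(D)$. Each template contains $D$ if and only if it contains~$G_1$, and
the claim follows from~\eqref{eq:expansion}. If $d\ge1$, apply
Lemma~\ref{lem:round} to~$G_1$. The set $G'=G_2\cup\dots\cup G_{d+1}$ is a $d$-round
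sample of~$D$ from~$P'$, and $D\cap Z=\emptyset$. Therefore
$q(D)=q'(D)=q'(G')=q(G)$.
\end{proof}

\begin{proposition}\label{prp:compute}
For a lookup query, the list of templates over~$A$ and their coefficients can be
computed in time polynomial in~$|A|$.
\end{proposition}
\begin{proof}
Order $\F(A)$, and let every lookup return the least matching fact. There are
polynomially many sequences of answers. A database $D\subseteq\F(A)$ produces a
given sequence exactly when it contains the set~$G$ of returned facts and avoids
a set~$Z$. Here $Z$ consists of the facts of the types reported absent, and of the
facts that precede a returned fact within the requested type. The indicator of
this condition is
\[
\sum_{G'\subseteq G}(-1)^{|G'|}\,[D\subseteq\F(A)\setminus(Z\cup G')],
\]
which has a bounded number of terms. Add these expressions over the sequences
with $q(G)=1$, and collect equal terms.
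\end{proof}

\section{Dichotomies for counting valuations}\label{sec:val}

We first prove that unbounded width makes the problem intractable already over
Codd tables. We then turn to the additional difficulty caused by repeated nulls.

\subsection{Codd tables}\label{sec:val-codd}

We begin with the configuration that is present in every template of large width.
A \emph{slice} is obtained from a relation symbol by filling some of its positions
with constants of~$A$ and leaving $s$ positions free. We identify its facts with
the tuples of~$A^s$. Given $H\subseteq\F(A)$, the \emph{value} of such a tuple
is~$1$ if its fact is in~$H$, and $0$ otherwise.

\begin{definition}\label{def:selector}
A \emph{$(k,N)$-selector} in~$H$ consists of a slice with $s\ge1$ free positions
and tuples $a^0,\dots,a^N\in A^s$. The tuples have the same pattern of equalities,
no two share an entry, and they avoid both~$C$ and the constants of the slice. For
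$\mathbf i\in\{0,\dots,N\}^s$, let $f[\mathbf i]$ be the fact given by
$(a^{i_1}_1,\dots,a^{i_s}_s)$. We require the following.
\begin{enumerate}
\item If $\mathbf i$ is not constant, then $[f[\mathbf i]\in H]=\beta(\mathbf i)$,
for a function~$\beta$ that depends only on the pattern of equalities
of~$\mathbf i$.
\item The tuple $a^0$ has value~$1$, and there is a bit~$v$ such that exactly $k$
of $a^1,\dots,a^N$ have value~$v$. Their indices are called \emph{selected}.
\end{enumerate}
\end{definition}

Permuting $a^1,\dots,a^N$ induces a permutation of~$A$ that fixes~$C$. Thus, if a
template has a selector, then \emph{every} $k$-subset of $\{1,\dots,N\}$ is the
selected set in some template, with the same slice, tuples, $\beta$ and~$v$.

\begin{lemma}\label{lem:selector}
There is a constant~$e$, depending only on $\sigma$ and~$|C|$, with the following
property. If $k\ge2$, $N\ge\max(k,3r)$ and $|A\setminus C|\ge k^eN$, then every
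$H\subseteq\F(A)$ of width greater than~$k^e$ has a $(k,N)$-selector.
\end{lemma}
\begin{proof}
Define $L_0=0$ and, for $1\le s\le r$,
\[
\Delta_s=s(1+sL_{s-1}),\quad
M_s=(k+1)(\Delta_s+1)(2\Delta_s+1),\quad
L_s=(|C|+r+s^{s+1}M_s)\Delta_s.
\]
These are polynomials in~$k$. We take~$e$ so large that $|\sigma|L_r\le k^e$ and
that $A$ is large enough for the choices below. Assume that $H$ has no selector.
We show by induction on~$s$ that, for each slice with $s$ free positions, the set
$K\subseteq A^s$ of tuples of value~$1$ has a support of size at most~$L_s$. This
gives $H$ width at most $|\sigma|L_r$, as required.

The case $s=0$ is trivial. Let $s\ge1$, put $\Delta=\Delta_s$, and let $P$ consist
of $C$ and the constants of the slice. For $a\in A$, there are $s$ slices obtained
by putting~$a$ in one free position. Let $S(a)$ consist of~$a$ and of the supports
of these slices given by induction. Then:
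\begin{quote}
$(*)$ A permutation that fixes $S(a)$ preserves the value of every tuple
containing~$a$.
\end{quote}
For a tuple~$t$, let $S(t)$ be the union of $S(a)$ over its entries, so that
$|S(t)|\le\Delta$. Call $t,t'$ \emph{unrelated} if $S(t)$ contains no entry of~$t'$
and $S(t')$ contains no entry of~$t$. Among any $m$ pairwise disjoint tuples, at
most $\Delta m$ pairs are related. Greedy selection therefore finds at least
$m/(2\Delta+1)$ pairwise unrelated ones.

Fix a pattern of equalities, and consider only tuples that have this pattern and
avoid~$P$. At least $\lfloor|A\setminus P|/s\rfloor$ of them are pairwise disjoint.
Let $\cJ$ consist of at least half of these, all with the same value $1-v$.
We claim that there are no $M_s$ pairwise disjoint tuples of value~$v$.

Otherwise we can find $\Delta+1$ groups of $k+1$ tuples of value~$v$, all pairwise
unrelated. Remove from~$\cJ$ the at most $(k+1)(\Delta+1)\Delta$ tuples that meet
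$S(t)$ for some~$t$ in a group. For each remaining $t'\in\cJ$, the set $S(t')$
meets at most~$\Delta$ tuples of the groups, so $t'$ is unrelated to an entire
group. By the pigeonhole principle and greedy selection, one group and at least
\[
\frac{|\cJ|-(k+1)(\Delta+1)\Delta}{(\Delta+1)(2\Delta+1)}\ \ge\ N+1
\]
members of~$\cJ$ are pairwise unrelated. Take $k$ tuples from the group and $N-k$
of these members as $a^1,\dots,a^N$, and one more of value~$1$ as~$a^0$.
Condition~2 of Definition~\ref{def:selector} holds. For condition~1, let
$\mathbf i$ be nonconstant, let $j$ occur in it, and let $j'$ not occur in it.
Exchanging $a^j$ and $a^{j'}$ fixes $S(a^{j''})$, where $j''\ne j$ is another index
occurring in~$\mathbf i$. By~$(*)$, replacing $j$ with~$j'$
throughout~$\mathbf i$ preserves the value. Since $N\ge3r$, any two index tuples
with the same pattern are connected by such replacements, through a tuple that
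shares no index with either. We have found a selector, which proves the claim.

For each of the at most $s^s$ patterns, take a maximal family of pairwise disjoint
tuples of value~$v$. Let $X$ consist of~$P$ and all their entries. The value of a
tuple that avoids~$X$ depends only on its pattern. Together with~$(*)$, this shows
that $\bigcup_{a\in X}S(a)$ supports~$K$. Its size is at most~$L_s$.
\end{proof}

The next lemma removes the coefficients from the picture. It turns a counting
oracle into an existence test for templates.

\begin{lemma}\label{lem:probe}
Fix constants $b$ and~$m$, and consider the following problem. The input consists
of a finite set $A\supseteq C$, a fact $g\in\F(A)$, integers $p_1,\dots,p_m$, and
lists $\cB_1,\dots,\cB_m$ of boxes in $\F(A)$, each containing~$g$ and having at
most~$b$ facts. The question is whether $q$ has a template~$H$ over~$A$ with
\begin{equation}\label{eq:good}
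g\in H\qquad\text{and}\qquad
\prod_{B\in\cB_j}|H\cap B|=p_j\quad(1\le j\le m).
\end{equation}
If $\CVal(q)\in\fp$, then this problem is in~$\mathrm{RP}$.
\end{lemma}
\begin{proof}
Call a template \emph{good} if it satisfies~\eqref{eq:good}. Write $\Pi_j(H)$ for
the $j$th product there. An \emph{anchor set} is a subset of $\F(A)$ that
contains~$g$ and has at most one fact with each relation symbol. We try all the
polynomially many anchor sets~$W$.

Let $F_W$ be the set of facts in $\F(A)$ whose relation symbol occurs in~$W$. For
$f\in F_W$, let $B_f$ be the smallest box containing~$f$ and the anchor with the
same symbol. It has at most $2^r$ facts. Choose each $t_f$ independently and
uniformly in $\{1,\dots,\tau\}$, where $\tau=3\cdot2^r|\F(A)|$, and put
\[
\omega_t(H)=\prod_{f\in F_W}|H\cap B_f|^{t_f}.
\]
Since $B_f=\{f\}$ for $f\in W$, we have $\omega_t(H)\ne0$ exactly when
$W\subseteq H$.

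Take the Codd table with $t_f$ copies of each~$B_f$ and $y_j$ copies of each box
of~$\cB_j$. By \eqref{eq:boxes} and~\eqref{eq:val}, the value of $\CVal(q)$ on it is
\[
\sum_{H\supseteq W}c_A(H)\,\omega_t(H)\prod_{j=1}^m\Pi_j(H)^{y_j}.
\]
For $H\supseteq W$, the number $\Pi_j(H)$ lies in the set~$V_j$ of products of
$|\cB_j|$ integers from $\{1,\dots,b\}$. This set has at most $(|\cB_j|+1)^b$
elements, each of polynomial bit length. Letting $y_j$ range over
$0,\dots,|V_j|-1$ gives a polynomial-size linear system whose matrix is a Kronecker
product of invertible Vandermonde matrices. By solving it we compute
\[
\Sigma_W(t)=\sum_{H\text{ good},\ H\supseteq W}c_A(H)\,\omega_t(H).
\]
We accept if this is nonzero for some~$W$. If no template is good, we never accept.

Otherwise, choose a good template whose set of nonempty relations is maximal.
Let $W$ consist of one fact from each of these relations, including~$g$. By
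maximality, every good $H\supseteq W$ is contained in~$F_W$. It is also determined
by the vector $(|H\cap B_f|)_{f\in F_W}$. Indeed, each fact of
$B_f\setminus\{f\}$ differs from the anchor in fewer positions than~$f$ does, so
membership in~$H$ can be recovered by induction on this distance.

Thus $\Sigma_W(t)$ is a nontrivial linear combination of the functions
$\prod_f z_f^{t_f}$, for distinct vectors~$z$ with entries in $\{1,\dots,2^r\}$.
Such a combination in $n$ variables vanishes with probability at most $n2^r/\tau$,
by the induction of the Schwartz--Zippel lemma~\cite{Schwartz80}. Namely, group the
terms by the base of the last variable. A fixed nontrivial group has coefficient
zero with probability at most $(n-1)2^r/\tau$. If its coefficient is nonzero, we
are left with a nontrivial combination of at most $2^r$ exponentials with distinct
positive bases, which has fewer than $2^r$ real zeros by Rolle's theorem. Hence
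we accept with probability at least~$2/3$.
\end{proof}

\begin{proposition}\label{prp:val-hard}
If a numerical query~$q$ has unbounded width, then $\CVal(q)$ is intractable.
This holds even for tables in which each null has at most three possible values.
\end{proposition}
\begin{proof}
Assume $\CVal(q)\in\fp$. Let $b(k)$ be the least~$n$ with $w(n)>k^e$, for $e$ as in
Lemma~\ref{lem:selector}. It is computable because $q$ is. For each of the
infinitely many large~$n$ with $w(n)\ge(n-r)/2$, the largest~$k$ with
$k^e<(n-r)/2$ satisfies $b(k)\le n\le 2(k+1)^e+r$. So $b$ is as in
Lemma~\ref{lem:clique}, and we construct the algorithm required there.

Let $\cG$ have vertices $1,\dots,N$. Adding isolated vertices, we assume
$N\ge\max(k,3r)$. Choose~$A$ with $|A\setminus C|=\max(m,k^eN)$. A \emph{frame}
consists of a slice, tuples $a^0,\dots,a^N$, a function~$\beta$ and a bit~$v$ as in
Definition~\ref{def:selector}. Up to permutations of~$A$ that fix~$C$, there are
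only constantly many frames. We try one from each class, with $g=f[0,\dots,0]$.

\emph{Enforcing $\beta$.} For nonconstant~$\mathbf i$, consider the box
\[
B(\mathbf i)=\{f[\mathbf j]: j_p\in\{0,i_p\}\text{ for all }p\}.
\]
The \emph{level} of~$\mathbf i$ is its number of nonzero entries. Apart from $g$
and $f[\mathbf i]$, the facts of $B(\mathbf i)$ have nonconstant index tuples of
lower level. Let $\kappa(\mathbf i)$ be one plus the sum of~$\beta$ over these
tuples. For each level~$h$ and bit~$\epsilon$, form the list of boxes
$B(\mathbf i)$ with $\mathbf i$ of level~$h$ and $\beta(\mathbf i)=\epsilon$. Give
it the target product $\prod_{\mathbf i}(\kappa(\mathbf i)+\epsilon)$.

Suppose that $H$ contains~$g$ and agrees with~$\beta$ below level~$h$. Then
$|H\cap B(\mathbf i)|=\kappa(\mathbf i)+[f[\mathbf i]\in H]$ at level~$h$. The
product over a list is smallest only when all its facts $f[\mathbf i]$ are absent,
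and largest only when all are present. By induction, $H\ni g$ meets these at most
$2r$ targets if and only if it agrees with~$\beta$ everywhere.

\emph{Enforcing a clique.} For such an~$H$, put $x_u=[f[u,\dots,u]\in H]$. Let
$B_u$ and $B_{uu'}$ be the boxes of facts whose indices lie in $\{0,u\}$ and in
$\{0,u,u'\}$, respectively. Then
\[
|H\cap B_u|=\kappa_1+x_u,\qquad |H\cap B_{uu'}|=\kappa_2+x_u+x_{u'},
\]
where $\kappa_1,\kappa_2\ge1$ depend only on the frame. The product of the first
quantities over all vertices determines how many~$u$ have $x_u=v$. We prescribe
that there are~$k$. The product of the second quantities over all edges is
\[
\kappa_2^{e_0}(\kappa_2+1)^{e_1}(\kappa_2+2)^{e_2},
\]
where $e_j$ is the number of edges with $x_u+x_{u'}=j$. It determines $e_1$,
because $\kappa_2+1\ge2$ is coprime to the other two bases. It then determines
$e_0$ and $e_2$, whose sum is known. We try all triples that sum to the number of
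edges and have $e_{2v}=\binom k2$.

We apply Lemma~\ref{lem:probe} to each choice, and accept if one test accepts.
If we accept, then the $k$ vertices with $x_u=v$ in some template span
$\binom k2$ edges. Conversely, suppose that $\cG$ has a $k$-clique and $m\ge b(k)$.
Some template over~$A$ has width greater than~$k^e$, so it has a selector by
Lemma~\ref{lem:selector}. After a permutation, its frame is one that we try and its
selected set is the clique. We then accept with probability at least~$2/3$.
All boxes used, including those of Lemma~\ref{lem:probe}, have sides of size at
most three.
\end{proof}

We can now state the first dichotomy.

\begin{theorem}[dichotomy]\label{thm:val-codd}
For a Boolean query~$q$, the following are equivalent:
\begin{enumerate}
\item $q$ is a lookup query;
\item $q$ has $|A|^{O(1)}$ templates over each finite set $A\supseteq C$;
\item $q$ has bounded width.
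\end{enumerate}
If they hold, then $\CVal(q)$ is in~$\fp$. Otherwise, it is intractable.
\end{theorem}
\begin{proof}
Proposition~\ref{prp:compute} shows that (1) implies (2), and
Proposition~\ref{prp:width-lookup} that (3) implies (1). Suppose that (3) fails.
For each~$k$ and all large $n=|A\setminus C|$, some template has a
$(k,\lfloor n/k^e\rfloor)$-selector. There are then at least
$\binom{\lfloor n/k^e\rfloor}{k}$ templates, so (2) fails. The algorithm computes
the expansion and evaluates \eqref{eq:val} using~\eqref{eq:boxes}. The lower bound
is Proposition~\ref{prp:val-hard}.
\end{proof}

As an illustration, consider queries with $C=\emptyset$ that are preserved under
homomorphisms. They include constant-free Boolean Datalog and regular path
queries. Call a conjunctive query \emph{join-free} if no two atoms share a variable.

\begin{corollary}
Let $q$ be an $\emptyset$-generic Boolean query preserved under homomorphisms. If
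$q$ is equivalent to a finite union of join-free conjunctive queries, then
$\CVal(q)$ is in~$\fp$. Otherwise, it is intractable.
\end{corollary}
\begin{proof}
Such a union is decided by one round of lookups. Conversely, let $q$ be a lookup
query. Given~$D$, let $D^-$ have one fact of each $\emptyset$-type occurring
in~$D$, with no constant shared between facts. Let $D^+$ be the disjoint union of
$D$ and many copies of~$D^-$. All lookups on~$D^+$ can be answered inside these
copies: a type that mentions a known constant has all its matches there, and any
other type can use a new copy. The resulting sample is homomorphically equivalent
to~$D^-$, and $D^+$ is homomorphically equivalent to~$D$. Hence $q(D)=q(D^-)$.
So $q$ is the union of the canonical conjunctive queries of its models of the
form~$D^-$, of which there are finitely many up to isomorphism.
\end{proof}

For self-join--free conjunctive queries, this is the boundary found
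in~\cite{ABM21}, given there by the pattern $R(x)\wedge S(x)$.

\subsection{Naive tables}\label{sec:val-naive}

For fixed $H\subseteq\F(A)$, computing $\hom(T,H)$ on tables over~$A$ is the
counting constraint satisfaction problem whose language consists of the relations
of~$H$ and all subsets of~$A$. We recall its tractability criterion.

\begin{definition}
The set~$H$ is \emph{balanced} if the following holds for every table~$T$ over~$A$
and all disjoint lists $\bar x,\bar y$ of its nulls. In the matrix whose
$(\bar a,\bar b)$ entry is the number of valuations with $\nu(T)\subseteq H$,
$\nu(\bar x)=\bar a$ and $\nu(\bar y)=\bar b$, any two rows are proportional or
have disjoint supports.
\end{definition}

We use the following published results. The first two belong to the dichotomy of
Bulatov~\cite{Bulatov13} and of Dyer and Richerby~\cite{DR13}; the formulation of
balance above is that of Cai, Chen and Lu~\cite{CCL16}.
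\begin{itemize}
\item[(F1)] If $H$ is not balanced, then computing $\hom(T,H)$ is \#P-hard.
\item[(F2)] If $H$ is balanced, then it has a \emph{conservative Mal'tsev
polymorphism}: a map $\mu:A^3\to A$ that preserves its relations and satisfies
$\mu(a,b,c)\in\{a,b,c\}$ and $\mu(a,b,b)=\mu(b,b,a)=a$.
\item[(F3)] (Carbonnel~\cite{Carbonnel16}) One polynomial-time algorithm decides
whether $\hom(T,H)>0$, given both~$T$ and a structure~$H$ that has a conservative
Mal'tsev polymorphism.
\end{itemize}
Our templates grow with the input, so we need an algorithm that is also polynomial
in~$|A|$. The next proof is the counting scheme of~\cite{CCL16}, combined with~(F3).

\begin{lemma}\label{lem:uniform}
Given $A$, a balanced $H\subseteq\F(A)$ and a table~$T$ over~$A$, we can compute
$\hom(T,H)$ in polynomial time.
\end{lemma}
\begin{proof}
List the nulls as $\bot_1,\dots,\bot_n$, and call a valuation with
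$\nu(T)\subseteq H$ a \emph{solution}. By (F2), (F3) and successive restriction of
domains, we can find a solution with any prescribed values, or learn that there is
none. Assume that a solution exists, and let $M(u)$ be the number of solutions with
prefix~$u$. By balance, the ratio $t_j(a)=M(ua)/M(u)$ is the same for all
$u\in A^{j-1}$ with $M(ua)>0$. For every solution $(z_1,\dots,z_n)$ we therefore have
\begin{equation}\label{eq:ratios}
M(z_1\cdots z_j)=\prod_{i>j}t_i(z_i)^{-1}.
\end{equation}
We compute $t_n,\dots,t_1$ in this order. For $t_j(a)$, find a solution with
$z_j=a$, if there is one, and let $u=z_1\cdots z_{j-1}$. For each $b\in A$, search
for a solution with prefix~$ub$, and obtain $M(ub)$ from~\eqref{eq:ratios}. This
gives $t_j(a)=M(ua)/\sum_bM(ub)$, a ratio of integers bounded by~$|A|^n$. Finally,
apply~\eqref{eq:ratios} with $j=0$.
\end{proof}

\begin{theorem}[dichotomy]\label{thm:val-naive}
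Let $q$ be a Boolean query. If $q$ is a lookup query and all its templates are
balanced, then $\Val(q)$ is in~$\fp$. Otherwise, it is intractable. If some template
is not balanced, it is moreover \#P-hard.
\end{theorem}
\begin{proof}
Tractability follows from~\eqref{eq:val}, Proposition~\ref{prp:compute} and
Lemma~\ref{lem:uniform}. If $q$ is not a lookup query,
Theorem~\ref{thm:val-codd} applies. Let $H$ be an unbalanced template over a fixed
set~$A$. For a table~$T$ over~$A$, equation~\eqref{eq:val} gives
\begin{align*}
\sum_{H\subseteq D\subseteq\F(A)}(-1)^{|D\setminus H|}\,\Val(q)(T\cup D)
&=\sum_{H'}c_A(H')\hom(T,H')\sum_{H\subseteq D\subseteq H'}(-1)^{|D\setminus H|}\\
&=c_A(H)\hom(T,H).
\end{align*}
The left side has constantly many terms and $c_A(H)\ne0$, so (F1) gives
\#P-hardness.
\end{proof}

\begin{example}\label{ex:three}
For binary~$R$, ``$R$ has at most three facts'' is a lookup query, so it is
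tractable over Codd tables. Its maximal model $H=\{R(0,0),R(0,1),R(1,0)\}$ is a
template with coefficient~$1$. The table $\{R(\bot,\bot')\}$ with domains $\{0,1\}$
yields the rows $(1,1)$ and $(1,0)$, so $H$ is not balanced. The query is therefore
\#P-hard over naive tables.\qed
\end{example}

\section{Dichotomies for counting completions}\label{sec:comp}

Equation~\eqref{eq:val} has no counterpart for completions. Here the argument
follows the set of values in a single column.

\subsection{Codd tables}

For a family~$\cE$ of nonempty subsets of a given finite ground set, let
$h_\cE(z)=\sum_Xz^{|X|}$, where $X$ ranges over the \emph{hitting sets}, that is,
the subsets of the ground set that meet every member of~$\cE$. The next lemma says
that any nonnegative weighting by size, with a positive weight at~$k$, reveals the
numbers of hitting sets of size up to~$k$.

\begin{lemma}\label{lem:hitting}
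Let $\Phi$ be a linear functional on the polynomials of degree at most~$N$, whose
values $\Phi(z^j)$ are nonnegative integers of bit length polynomial in~$N$. Suppose
that an oracle returns $\Phi(h_{\cE'})$ for families~$\cE'$ on $N$ elements. Given a
family~$\cE$ on $n\ge1$ elements, with $N\ge3n(n+1)$, we can compute in time
polynomial in $N$ and $|\cE|$ a polynomial that is congruent to $h_\cE$ modulo
$z^{k+1}$ for every $k\le N-3n(n+1)$ with $\Phi(z^k)>0$.
\end{lemma}
\begin{proof}
Put $\delta=n(n+1)$. For $1\le t\le n+1$, replace each element by $t$ copies, in
the ground set and in every member of~$\cE$. This changes $h_\cE(z)$ into
$h_\cE((1+z)^t-1)$. Add $N-nt$ new elements, and make $a$ of them singleton members
of the family. This multiplies the polynomial by $z^a(1+z)^{N-nt-a}$. These
multipliers form a basis of the polynomials of degree at most $N-nt$. Hence the
oracle lets us compute the numbers
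\[
\Phi\bigl(z^a\,h_\cE((1+z)^t-1)\bigr)\qquad(1\le t\le n+1,\quad 0\le a\le N-\delta).
\]
The same padding, applied to the empty ground set, gives all the $\Phi(z^j)$. We
thus have an explicit linear system for the $n+1$ coefficients of~$h_\cE$, and we
return any solution. It remains to show that every nonzero solution~$y$ of the
homogeneous system, viewed as a polynomial of degree at most~$n$, is divisible
by~$z^{k+1}$.

Put $y_t(z)=y((1+z)^t-1)$, and let $\gamma$ be the monic greatest common divisor of
$y_1,\dots,y_{n+1}$. There is an identity $\gamma=\sum_t\rho_ty_t$ with all
$\deg\rho_t\le2\delta$: start with any B\'ezout identity and reduce
$\rho_2,\dots,\rho_{n+1}$ modulo~$y_1$. The homogeneous equations now imply
\begin{equation}\label{eq:annihilate}
\Phi(z^a\gamma)=0\qquad\text{for }0\le a\le N-3\delta.
\end{equation}
If $\zeta$ is a complex root of~$\gamma$, then $(1+\zeta)^t-1$ is a root of~$y$ for
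$t=1,\dots,n+1$. Two of these numbers coincide, so $1+\zeta$ is zero or a root of
unity. Hence $\zeta=0$ or $\operatorname{Re}\zeta<0$. It follows that
$\gamma=z^{j}\gamma_0$, where $\gamma_0$ is a product of real linear and quadratic
factors with positive coefficients. If $j\le k$, then nonnegativity gives
$\Phi(z^{k-j}\gamma)\ge\gamma_0(0)\Phi(z^k)>0$,
contradicting~\eqref{eq:annihilate}. So $z^{k+1}$ divides~$\gamma$, which divides
$y_1=y$.
\end{proof}

\begin{proposition}\label{prp:comp-hard}
If a Boolean query~$q$ does not have bounded models, then $\CComp(q)$ is intractable.
\end{proposition}
\begin{proof}
Let $\alpha$ be the sum of the arities. If a column of a model has the largest
number~$k$ of values outside~$C$, then the model has at most $\alpha k$ constants
outside~$C$. For a column $(R,i)$, write $X(D)$ for its set of values in~$D$ that are
outside~$C$. By the pigeonhole principle, we can fix a column and a set
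$\sigma'\subseteq\sigma$ for which the following set~$\cK$ is infinite. It consists
of the $k\ge1$ for which some model~$D$ has $|X(D)|=k$, has at most $\alpha k$
constants outside~$C$, and has exactly the relations of~$\sigma'$ nonempty.

Let $V$ be a set of $N$ constants outside~$C$, and put $A=C\cup V$. For
$X\subseteq V$, count the models $D\subseteq\F(A)$ with $X(D)=X$ whose nonempty
relations are exactly those of~$\sigma'$. By genericity, this number depends only on
$j=|X|$; call it $\Phi(z^j)$. It is at most $2^{|\F(A)|}$, and it is positive if
$j\in\cK$ and $\alpha j\le N$.

Given a family~$\cE'$ on~$V$, build a Codd table as follows. For each
$S\in\sigma'$, take $|\F(A)|$ copies of the box of all $S$-facts over~$A$. For each
$L\in\cE'$, take the box of $R$-facts with side~$L$ at position~$i$ and side~$A$
elsewhere. The completions are exactly the $D\subseteq\F(A)$ whose nonempty
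relations are those of~$\sigma'$ and for which $X(D)$ is a hitting set. Indeed,
these conditions are necessary. When they hold, every box can be mapped into~$D$,
and the copies of the full boxes suffice to cover~$D$. So the value of $\CComp(q)$ on
this table is $\Phi(h_{\cE'})$.

Assume $\CComp(q)\in\fp$. Then $\cK$ is decidable, and
$b(k)=\min\{k'\in\cK:k'\ge k\}$ is computable and equals~$k$ infinitely often. Given
$\cG$, $k$ and~$m$ as in Lemma~\ref{lem:clique}, where we may assume that $\cG$ has at
least two vertices, take as ground set the $n$ pairs $(j,u)$ with $1\le j\le k$ and
$u$ a vertex. Let $\cE$ contain the set $\{(j,u):u\text{ a vertex}\}$ for each~$j$,
and the set
\[
\{(j,u'):u'\ne u\}\cup\{(j',u'):uu'\text{ is an edge}\}
\]
for all $j\ne j'$ and all vertices~$u$. A hitting set of size~$k$ has one element
$(j,u_j)$ for each~$j$, and the remaining sets say precisely that the~$u_j$ are
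pairwise adjacent. Apply Lemma~\ref{lem:hitting} with $N=3n(n+1)+\alpha m$. If
$m\ge b(k)$, then $\Phi(z^{b(k)})>0$, so we obtain the coefficient of~$z^k$
in~$h_\cE$. It is nonzero exactly when $\cG$ has a $k$-clique. We conclude with
Lemma~\ref{lem:clique}.
\end{proof}

\begin{theorem}[dichotomy]\label{thm:comp-codd}
Let $q$ be a Boolean query. If $q$ has bounded models, then $\CComp(q)$ is
in~$\fp$. Otherwise, it is intractable.
\end{theorem}
\begin{proof}
A query with bounded models has finitely many models up to permutations that
fix~$C$. So its models over the constants of the input can be listed in polynomial
time. Whether a given database is a completion of a Codd table can be tested in
polynomial time by bipartite matching~\cite[Section~6.1]{ABM21}. The lower bound is
Proposition~\ref{prp:comp-hard}.
\end{proof}

\subsection{Naive tables}

For a fixed database~$M$, the \emph{list homomorphism problem} $\LHom(M)$ asks
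whether a given table has a valuation with $\nu(T)\subseteq M$. By Bulatov's
dichotomy for conservative constraint satisfaction~\cite{Bulatov11}, it is in
$\mathrm P$ or NP-complete.

\begin{theorem}[dichotomy]\label{thm:comp-naive}
Let $q$ be a Boolean query. If $q$ has bounded models and $\LHom(M)\in\mathrm P$ for
every model~$M$, then $\Comp(q)$ is in~$\fp$. Otherwise, it is intractable.
\end{theorem}
\begin{proof}
If $\LHom(M)\in\mathrm P$, then we can test in polynomial time whether $M$ is a
completion of~$T$. Try all ways of choosing, for each fact of~$M$, a fact of~$T$ to be
mapped onto it; restrict the domains accordingly; and solve $\LHom(M)$. Under the
stated conditions there are finitely many models up to renaming, so listing and
testing the models takes polynomial time.

Unbounded models are covered by Proposition~\ref{prp:comp-hard}. Suppose that some
model has a list homomorphism problem outside~$\mathrm P$, and let $A$ be its set of
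constants. Choose $M\subseteq\F(A)$ maximal among such models. Then $\LHom(M)$ is
NP-complete, already on tables over~$A$. For such a table~$T$,
\[
\Comp(q)(T\cup M)=\sum_{M\subseteq M'\subseteq\F(A),\ q(M')=1}
[M'\text{ is a completion of }T\cup M].
\]
There are constantly many terms. Those with $M'\ne M$ can be computed in polynomial
time, by maximality and the test above. The remaining term is~$1$ exactly when some
valuation maps $T$ into~$M$. Hence $\Comp(q)$ is NP-hard.
\end{proof}

\begin{example}\label{ex:reverse}
A query with bounded models is a lookup query, since each round returns a new fact
until the database is exhausted. So over Codd tables, the tractable side for
completions is contained in that for valuations. Over naive tables, let $q$ have
$H=\{R(0,0),R(0,1),R(1,0)\}$ as its only model. Then $\LHom(H)$ is a case of 2-SAT, so
$\Comp(q)\in\fp$. But $H$ is an unbalanced template, as in Example~\ref{ex:three},
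so $\Val(q)$ is \#P-hard.\qed
\end{example}

\section{On the general landscape: intermediate problems}\label{sec:landscape}

The dichotomies of~\cite{ABM21} have \#P-hardness on their hard side. For arbitrary
queries this is impossible, by Ladner's method of delayed
diagonalization~\cite{Ladner75}.

\begin{proposition}
Under our complexity assumption, there is a polynomial-time Boolean query over one
unary relation for which none of the four problems is in~$\fp$, and none is
\#P-hard under Turing reductions.
\end{proposition}
\begin{proof}
Over this schema every table is a Codd table, so there are only two problems. For
$S\subseteq\mathbb N$, let $q_S(D)=[\,|D|\in S\,]$. When $S$ is finite, both problems
are in~$\fp$ by Theorems \ref{thm:val-codd} and~\ref{thm:comp-codd}.

Enumerate the clocked polynomial-time oracle machines, and build~$S$ in stages,
starting from the empty set. At stage~$i$, for each of the two problems, search for
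an input on which the $i$th machine, with the oracle for the current~$S$, fails to
compute \#SAT. The search ends because our assumption implies
$\shp\not\subseteq\fp$. Then add to~$S$ a number that exceeds the total number of steps
performed so far, and exceeds all earlier members by at least two. It is larger than
the number of facts in every table queried so far, so the failures persist. Thus
neither problem is \#P-hard for the final set~$S$.

Running the construction for polynomially many steps in~$n$ decides whether $n\in S$,
so $q_S$ is computable in polynomial time. As $S$ is infinite, $q_S$ does not have
bounded models. It is not a lookup query either: all $\ell$-round samples of
databases with at least $\ell$ facts have exactly $\ell$ facts, whereas $S$ is
neither finite nor cofinite. Both problems are therefore intractable.
\end{proof}

\section{Extensions to aggregates and free variables}\label{sec:ext}

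\subsection{Dealing with aggregates}

For a numerical query, dividing $\Val(q)(T)$ by the number of valuations gives the
expected value of~$q$. Our lower bounds for valuations did not use that $q$ is
Boolean, but the tractable class is now larger.

Fix $d\ge0$, a tuple~$\bar b$ of $d$ distinct constants outside~$C$, and a union~$K$
of $(C\cup\bar b)$-types. For another such tuple~$\bar a$, let $K_{\bar a}$ be the
image of~$K$ under a permutation that fixes~$C$ and maps $\bar b$ to~$\bar a$. The
associated \emph{flat count} maps~$D$ to the number of tuples~$\bar a$ of distinct
constants from $\adom(D)\setminus C$ with $D\subseteq K_{\bar a}$. The last condition
says that certain lookups with parameters~$\bar a$ have no match. By
inclusion--exclusion, counting the tuples that satisfy any Boolean combination of
such conditions gives a linear combination of flat counts. Examples are the number of
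distinct values in a column and the size of the intersection of two relations.

\begin{theorem}[dichotomy]
A numerical query~$q$ has bounded width if and only if it is a finite rational linear
combination of flat counts. In that case $\CVal(q)$ is in~$\fp$, and $\Val(q)$ is
in~$\fp$ if all templates are balanced and \#P-hard if not. If $q$ has unbounded
width, then both problems are intractable.
\end{theorem}
\begin{proof}
On subsets of $\F(A)$, a flat count equals
\[
\sum_{\bar a}\ \sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}\,
\bigl[D\subseteq K_{\bar a}\cap\F(A\setminus\{a_i:i\in I\})\bigr],
\]
where $\bar a$ ranges over tuples of distinct constants from $A\setminus C$. So a
linear combination of flat counts has bounded width, and its expansion can be computed
in polynomial time. The complexity claims then follow from
Proposition~\ref{prp:val-hard} and the proofs of Theorems \ref{thm:val-codd}
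and~\ref{thm:val-naive}.

Conversely, let $q$ have width at most~$d$; we use induction on~$d$. Fix~$A_0$ with
$|A_0\setminus C|=2d+r$. Let $H$ be a template of width~$d$ over~$A_0$, with
witness~$\bar b$, and let $K$ be the union of the $(C\cup\bar b)$-types of its facts.
Define
\[
Q_H(D)=\sum_{\bar a}\ \sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}\,
[D\subseteq K_{\bar a^I}].
\]
Here $\bar a$ ranges over all tuples of distinct constants outside~$C$, and
$\bar a^I$ replaces the entries indexed by~$I$ with distinct fresh constants. If some
$a_i\notin\adom(D)$, the inner sum vanishes by pairing $I$ with $I\cup\{i\}$. So we
may restrict $\bar a$ to $\adom(D)$, which shows that $Q_H$ is a linear combination of
flat counts.

For $D\subseteq\F(A)$, we may instead restrict $\bar a$ to~$A$ and take the fresh
constants outside~$A$. The terms with $I\ne\emptyset$ then have width less than~$d$,
and the others have width at most~$d$. Over~$A_0$, the terms with $I=\emptyset$ list
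the images of~$H$ under the permutations that fix~$C$, each equally often.
Subtracting from~$q$ a suitable multiple of one~$Q_H$ for each class of templates thus
removes all templates of width~$d$ over~$A_0$. If $d\ge1$, the remainder has width at
most $d-1$ by Corollary~\ref{cor:growth}. If $d=0$, it has no template over any
larger set, by Lemma~\ref{lem:rigid} and~\eqref{eq:restrict}, so it is zero.
\end{proof}

\subsection{Dealing with free variables}

Constants in the query are already covered by~$C$. For free variables, the argument
of~\cite[Section~7.1]{ABM21} applies to any generic query. Let the input include a
candidate answer~$\bar a$. Each~$\bar a$ defines a $(C\cup\bar a)$-generic Boolean
query, and there are finitely many of these up to renaming. The problem is in~$\fp$ if
all of them satisfy the relevant condition of Table~\ref{tab:main}, and is
intractable otherwise.

\section{Related Work}\label{sec:related}

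\paragraph{Counting over incomplete and probabilistic databases.}
The closest work is~\cite{ABM21}, from which the four problems are taken. Its
dichotomies concern self-join--free conjunctive queries. For these it proves
\#P-hardness, which is stronger than our notion of intractability, and it also treats
uniform domains and approximation. Libkin's zero--one law~\cite{Libkin18} has the same
scope of queries as our results, but describes a limit as the domain grows.

For tuple-independent probabilistic databases, Dalvi and Suciu classified unions of
conjunctive queries~\cite{DS12}, and Amarilli and Ceylan extended the dichotomy to
homomorphism-closed queries over arity-two signatures~\cite{AC22}. Self-join--free
queries have been classified for block-independent databases~\cite{DRS11} and for
counting repairs~\cite{MW13}. In those models the probabilistic structure is tied to
the tuples or to a key, which permits independence arguments that fail when a null can
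occupy any position. Our upper bound for valuations of Codd tables holds whenever each
row independently picks a fact from an explicitly given distribution: in
\eqref{eq:boxes}, replace $|H\cap B_j|$ by the probability that row~$j$ falls in~$H$.
Lookup queries are close in spirit to the scale-independent queries of Fan, Geerts and
Libkin~\cite{FGL14}, which can also be answered from a bounded part of the data.

\paragraph{Linear combinations of homomorphism counts.}
Chen and Mengel~\cite{CM16} and Curticapean, Dell and Marx~\cite{CDM17} analyze
counting problems by expanding them into homomorphism counts and isolating a hardest
term. Theorem~\ref{thm:val-naive} uses this idea for a fixed template. The lower bound
of Section~\ref{sec:val-codd} has a different source: each term is easy, and the
difficulty comes from their number. Interpolation in counting reductions goes back to
Valiant~\cite{Valiant79}. Using a parameterized assumption to classify polynomial time
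despite intermediate problems follows Grohe~\cite{Grohe07}.

\paragraph{Symmetry and Boolean functions.}
Supports and their intersection property are standard in the theory of nominal
sets~\cite{BKL14}. Lemma~\ref{lem:round} uses symmetrization, as in the work of Nisan
and Szegedy on degree and decision trees~\cite{NS94}. Knop, Lovett, McGuire and
Yuan~\cite{KLMY21} show that a Boolean function of $n$ variables with $s$ monomials
has an AND-decision tree of depth $O(\log^5s\,\log n)$. The equivalence in
Theorem~\ref{thm:val-codd} is a statement of the same kind. There, genericity and
lookups that return a witness give constant depth from a polynomial number of terms.

\section{Final Remarks}\label{sec:final}

Under our complexity assumption, the scarcity of tractable queries observed
in~\cite{ABM21} is a property of non-uniform incomplete databases themselves. No
choice of generic query language avoids it. Efficient exact counting of valuations
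requires a query decided by a bounded sample, and efficient counting of completions
requires models of bounded size.

Several questions remain. Our reductions rely on different nulls having different
domains, and the uniform setting has further tractable queries, such as
$\exists x\,(R(x)\wedge S(x))$~\cite{ABM21}. Its classification for all generic
queries is open. So is the case of queries with order comparisons, where we can no
longer permute the indices of a selector. Finally, randomization enters our lower
bounds only through Lemma~\ref{lem:probe}. A deterministic version of that lemma would
let us replace (H1) by $\mathrm{FPT}\ne\mathrm W[1]$ throughout.

\end{document}
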